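# Can smoothing increase the Kolmogorov distance? A Marshall inequality for kernel distribution estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a kernel estimator of a cumulative distribution function (cdf) can have a larger maximal deviation than the empirical cdf of the same sample. The kernel is a continuous, symmetric, unimodal density of compact support. For a Hölder continuous cdf and a bandwidth $h$ below an explicit bound, this happens for no sample at all, so the smooth Kolmogorov band is valid at every sample size without a bias allowance. If the density $f$ has a bounded, uniformly continuous derivative, the critical bandwidth is asymptotically $(n\mu_2\|f'\|_\infty)^{-1/2}$, where $\mu_2$ is the variance of the kernel. Suppose further that $\sqrt f$ has a continuous derivative vanishing at infinity and that $h\to0$ is nonrandom. Then the probability that smoothing increases the deviation tends to zero if and only if $nh^3\to0$, and we find its exact exponential rate. The rate is expressed through the first zero of the deformed exponential function when $nh^2$ has a positive finite limit, and through the first zero of the Airy function when $nh^2\to\infty$.

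**Keywords:** bandwidth; confidence band; Hölder continuity; large deviations; Marshall's inequality; parking function

**AMS Subject Classifications:** 62G15; 62G30; 60F10

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous cdf $F$, and let $F_n$ be their empirical cdf. For a symmetric probability density $K$ and a bandwidth $h>0$, the kernel distribution estimator is

$$\hat F(x)=\int F_n(x+hv)K(v)\,dv .$$

Write $D_n(G)=\sup_x|G(x)-F(x)|$ for the maximal deviation of an estimator $G$.

Wang, Cheng and Yang (2013) proved that $\sup|\hat F-F_n|=o_p(n^{-1/2})$ for Hölder continuous $F$ and small $h$. The Kolmogorov band therefore remains asymptotically valid when it is centred at $\hat F$. In their simulations with a bandwidth of order $1/n$, the average of $D_n(\hat F)$ is slightly below that of $D_n(F_n)$ in every setting. They also plot the ratio $D_n(\hat F)/D_n(F_n)$ over individual samples. This suggests asking whether the ratio can exceed one at all. In other words, when does

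$$D_n(\hat F)\le D_n(F_n) \tag{1}$$

hold for every sample, and otherwise how large is

$$p_n=P\{D_n(\hat F)>D_n(F_n)\}\,?$$

Inequalities of this kind are familiar under shape constraints. Marshall (1970) proved (1) for concave $F$, with the least concave majorant of $F_n$ in place of $\hat F$. Dümbgen, Rufibach and Wellner (2007) obtained a version with a factor 2 for convex densities.

For kernel estimators, improvement in mean squared error is classical (Reiss 1981), but the supremum-norm comparisons known to us all carry a remainder. Giné and Nickl (2009) give an exponential inequality for $\sup|\hat F-F_n|$. Zieliński (2007) shows that standard kernel estimators satisfy no Dvoretzky–Kiefer–Wolfowitz (DKW) inequality over all continuous $F$, and repairs this with a data-driven bandwidth that keeps $\hat F$ close to $F_n$. The closest work is that of Adell, Alcalá and Sangüesa (2026, Theorem 4.1), whose finite-sample smooth band rests on

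$$D_n(\hat F)\le D_n(F_n)+\sup_x|E\hat F(x)-F(x)|. \tag{2}$$

None of these results determines the sign of $D_n(\hat F)-D_n(F_n)$.

We show that the bias term in (2) can be deleted for small bandwidths. The reason is that $nF_n$ is integer valued, so the sawtooth $F_n-F$ cannot stay at its maximum. Over many teeth it averages at least about $1/(2n)$ less, and this margin absorbs the bias. For smooth densities the margin runs out at an explicit multiple of $n^{-1/2}$. From there until $h$ reaches order $n^{-1/3}$, a violation of (1) requires an unusually regular stretch of observations, and we compute the exponential cost of such a stretch.

Section 2 states the results. Section 3 discusses the choice of bandwidth, and Section 4 treats the three distributions used by Wang, Cheng and Yang (2013). The proofs are in the appendix.

## 2. Main results

For $\nu\in\{0,1\}$ and $\delta\in(0,1]$, let $C^{(\nu,\delta)}(\mathbb R)$ consist of the functions $\phi$ with

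$$\|\phi\|_{\nu,\delta}=\sup_{x\ne y}\frac{|\phi^{(\nu)}(x)-\phi^{(\nu)}(y)|}{|x-y|^\delta}<\infty .$$

Put $\mu_2=\int v^2K(v)\,dv$. We use the following assumptions.

(A1) *$K$ is a continuous symmetric probability density that vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$.*

(A2) *$F$ has a density $f$ whose derivative is bounded and uniformly continuous on $\mathbb R$.*

(A3) *$F$ has a density $f$ such that $\rho=\sqrt f$ is continuously differentiable on $\mathbb R$ and $\rho'(x)\to0$ as $|x|\to\infty$.*

Assumption (A3) implies (A2), because $\rho$ is then Lipschitz and square integrable, and $f'=2\rho\rho'$. It allows $f$ to vanish and requires no moments.

**Theorem 2.1** *Assume* (A1) *and $F\in C^{(\nu,\delta)}(\mathbb R)$. If*

$$nh^{\nu+\delta}\|F\|_{\nu,\delta}\le\begin{cases}1/2,&\nu=0,\\ (1+\delta)/4,&\nu=1,\end{cases} \tag{3}$$

*then* (1) *holds for all real numbers $X_1,\dots,X_n$.*

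For a fixed smooth density, the asymptotically largest bandwidth with this property is

$$h_n^*=\bigl(n\mu_2\|f'\|_\infty\bigr)^{-1/2}.$$

**Theorem 2.2** *Assume* (A1) *and* (A2)*, and fix $\varepsilon\in(0,1)$.*

(i) *For all large $n$, inequality* (1) *holds for every sample and every $h\le(1-\varepsilon)h_n^*$.*

(ii) *If $h=h_n\to0$ is nonrandom and $h_n\ge(1+\varepsilon)h_n^*$, then $p_n>0$ for all large $n$.*

To describe $p_n$ above the threshold, let $z_1(q)$ be the smallest positive zero of the deformed exponential function

$$\mathcal E_q(z)=\sum_{k\ge0}q^{k(k-1)/2}\frac{(-z)^k}{k!},\qquad 0<q<1 .$$

Set $\Lambda(0)=0$ and, for $\theta,\beta>0$,

$$\Lambda(\theta)=1+\frac\theta2+\log\{\theta z_1(e^{-\theta})\},\qquad J(\beta)=\sup_{\theta\ge0}\Bigl\{\int\Lambda(\theta K(v))\,dv-\theta\beta\Bigr\}.$$

The appendix shows that $J>0$, and that $J(\beta)<\infty$ exactly when $\beta>1/2$. Let $a_1=-2.3381\ldots$ be the first zero of the Airy function, and put $\log0=-\infty$.

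**Theorem 2.3** *Assume* (A1) *and* (A3)*, and let $h=h_n\to0$ be nonrandom.*

(i) *If $nh^2\to\gamma\in(0,\infty)$, then*

$$-\frac{\log p_n}{nh}\longrightarrow\inf_{x:\,f'(x)\ne0}f(x)\,J\Bigl(\frac{\gamma\mu_2|f'(x)|}{2}\Bigr).$$

*The limit is positive, and it is finite if and only if $\gamma\mu_2\|f'\|_\infty>1$.*

(ii) *If $nh^2\to\infty$ and $nh^3\to0$, then*

$$-nh^3\log p_n\longrightarrow\frac{8|a_1|^3}{27\mu_2^2}\Bigl(\int K^{2/3}\Bigr)^3\inf_{x:\,f'(x)\ne0}\frac{f(x)}{f'(x)^2}.$$

(iii) *If $\liminf nh^3>0$, then $\liminf p_n>0$.*

Thus $p_n$ is eventually zero at any fixed multiple of $h_n^*$ less than one. At a fixed multiple greater than one it equals $\exp\{-(C+o(1))\sqrt n\}$, with $C$ determined by part (i).

Let $d_{n,\alpha}$ be the exact $1-\alpha$ quantile of $D_n(F_n)$. Whenever (1) holds and the band $F_n\pm d_{n,\alpha}$ covers $F$, so does the smooth band $\hat F\pm d_{n,\alpha}$. Combining this with the DKW inequality of Massart (1990), and applying Theorems 2.2 and 2.3 along subsequences, gives the following.

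**Corollary 2.4** (i) *Under the conditions of Theorem* 2.1*, for every $n$, $\alpha\in(0,1)$ and $\lambda>0$,*

$$P\{F(x)\in\hat F(x)\pm d_{n,\alpha}\text{ for all }x\}\ge1-\alpha,\qquad P\{\sqrt nD_n(\hat F)>\lambda\}\le2e^{-2\lambda^2}.$$

(ii) *Under the conditions of Theorem* 2.3*, $p_n\to0$ if and only if $nh^3\to0$. In that case there is $c>0$ such that, for all large $n$ and all $\alpha$, the smooth band has coverage at least $1-\alpha-\exp\{-c/(nh^3)\}$.*

## 3. Implementation

If a bound $\|f'\|_\infty\le L$ is available, any $h\le(2nL)^{-1/2}$ satisfies (3). The tabulated Kolmogorov critical values can then be used unchanged.

Theorems 2.1 and 2.2(i) concern individual samples. They therefore apply to dependent data and to bandwidths computed from the data. For a random bandwidth, (1) can fail only on the event that (3) fails.

The default bandwidth of Wang, Cheng and Yang (2013) is $h_1=\mathrm{IQR}/n$, where IQR is the sample inter-quartile range. Under (A1) and (A2), it satisfies (1) for every sample with

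$$\mathrm{IQR}\le\{n/(2\|f'\|_\infty)\}^{1/2}. \tag{4}$$

Much more smoothing is permissible. Any data-driven bandwidth with $\sqrt n\,h\to0$ almost surely satisfies (1) for all large $n$, almost surely.

## 4. Examples

Take the quartic kernel $K(v)=\frac{15}{16}(1-v^2)_+^2$, for which $\mu_2=1/7$ and $\int K^{2/3}\approx1.172$. The standard normal and Cauchy distributions satisfy (A3). Table 1 evaluates the formulas of Section 2 for them. Its last column describes logarithmic asymptotics and is not a finite-sample approximation.

**Table 1.** Bandwidth bounds and rate constants for the quartic kernel.

| Distribution | Bound on $h$ from (3) | $h_n^*$ | Limit in Theorem 2.3(ii) |
|---|---|---|---|
| Normal | $1.43\,n^{-1/2}$ | $5.38\,n^{-1/2}$ | $1.02\times10^3$ |
| Cauchy | $1.55\,n^{-1/2}$ | $5.82\,n^{-1/2}$ | $1.58\times10^3$ |

At $n=100$, condition (4) holds for both distributions whenever $\mathrm{IQR}\le14$, while the population values are $1.35$ and $2$. The average advantage reported for $h_1$ thus reflects an inequality that holds in every such sample.

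The standard exponential distribution violates (A2) at the origin. Even so, for positive observations, (1) holds whenever $nh^2\le1/2$ and $h\le d:=D_n(F_n)$. For $x\ge h$, the proof of Theorem 2.1 is local and gives $|\hat F(x)-F(x)|\le d$. For $x<h$ we have $F(x)-\hat F(x)\le h\le d$. If $0\le x<h$, the tangent $\ell$ to $F$ at $x$ (the right tangent at $0$) satisfies $\ell\ge F$ on $[0,\infty)$ and $\ell\ge-h$ on $[-h,0]$. Hence $F_n\le\ell+d$ on $[x-h,x+h]$, and $\hat F(x)\le F(x)+d$. Finally, $\hat F(x)\le\hat F(0)\le d$ for $x<0$.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Let $V$ have density $K$, let $E_V$ denote expectation over $V$ alone, and write $\langle t\rangle=t-\lfloor t\rfloor$. Put

$$g_x(v)=n\{F(x+hv)-F(x)\},\qquad b_n(x)=E_V\,g_x(V),\qquad M=n\sup(F_n-F).$$

Reflecting the real line preserves the assumptions and both maximal deviations, and exchanges upward and downward deviations. In upper bounds we therefore treat only $\hat F-F$.

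### A.1. Proofs of Theorems 2.1 and 2.2

With $a=nF(x)+M$, the integer $nF_n(x+hv)$ is at most $\lfloor a+g_x(v)\rfloor$. Hence

$$n\{\hat F(x)-F(x)\}-M\le E_V\lfloor a+g_x(V)\rfloor-a=b_n(x)-E_V\langle a+g_x(V)\rangle. \tag{5}$$

**Lemma A.1** *Let $g$ be nondecreasing on $[-1,1]$ with $g(0)=0$, and let $a\in\mathbb R$.*

(a) *If $g(1)\le1/2$, or if $g(v)\le bv+1/4$ for some $b\ge0$ and all $v$, then $E_V\lfloor a+g(V)\rfloor\le a$.*

(b) *For each $\varepsilon>0$ there is $B=B(\varepsilon,K)$ with the following property. If $g\in C^1$ and $|g'/b-1|\le1/B$ for some $b\ge B$, then $|E_V\langle a+g(V)\rangle-1/2|\le\varepsilon$.*

*Proof* By (A1), $K$ is a mixture of uniform densities on intervals $[-r,r]$ with $0<r\le1$. In (a) we may thus take $V$ uniform on $[-r,r]$. If $g(r)\le1/2$, Hermite's identity gives, for $0\le v\le r$,

$$\lfloor a+g(v)\rfloor+\lfloor a+g(-v)\rfloor\le\lfloor a+\tfrac12\rfloor+\lfloor a\rfloor=\lfloor2a\rfloor\le2a .$$

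This settles the first case, and also the second when $br\le1/4$.

If $br>1/4$, then $U=a+1/4+bV$ is uniform on an interval of length $k+s>1/2$, where $k$ is an integer and $0\le s<1$. Therefore

$$E\langle U\rangle\ge\frac{k+s^2}{2(k+s)}\ge\frac14,$$

and $E\lfloor U\rfloor\le a$.

For (b), a uniform variable $U$ on an interval of length $l$ has $|E\langle U\rangle-1/2|\le1/l$. So $E_V\langle a+bV\rangle\to1/2$ as $b\to\infty$, uniformly in $a$. By a change of variables, the density of $g(V)/b$ tends to $K$ in $L^1$ as $B\to\infty$, uniformly over the permitted $g$. These two facts prove (b). ∎

*Proof of Theorem 2.1* If $\nu=0$, condition (3) gives $g_x(1)\le1/2$. If $\nu=1$, it gives

$$|g_x(v)-nhF'(x)v|\le\frac{nh^{1+\delta}\|F\|_{1,\delta}}{1+\delta}\le\frac14 .$$

In both cases the right side of (5) is nonpositive by Lemma A.1(a). ∎

*Proof of Theorem 2.2* (i) By Theorem 2.1 we may assume $nh^2\|f'\|_\infty>1/2$, so that $h\asymp n^{-1/2}$. With $b=nhf(x)$,

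$$|g_x'-b|\le1/\mu_2,\qquad b_n(x)\le\tfrac12nh^2\mu_2\|f'\|_\infty\le\tfrac12(1-\varepsilon).$$

If $b\ge B(\varepsilon/2,K)/\mu_2$, Lemma A.1(b) makes the right side of (5) nonpositive.

At all other $x$ we have $f(x)\le Cn^{-1/2}$. Since $f\ge0$, we also have $|f'(x)|\le f(x)/\eta+\omega(\eta)$ for every $\eta>0$, where $\omega$ is the modulus of continuity of $f'$. Hence $nh^2\sup_{|y-x|\le h}|f'(y)|\to0$ uniformly over these $x$ and $h$. Lemma A.1(a) then applies for large $n$.

(ii) After a reflection, choose $x$ with $f'(x)\ge\|f'\|_\infty/(1+\varepsilon)$. Then $f(x)>0$. Take $X_i=F^{-1}((i-3/4)/n)$. For this sample $nF_n=\lfloor nF+3/4\rfloor$, so $nD_n(F_n)=M=3/4$ and (5) is an equality.

We have $\liminf b_n(x)\ge(1+\varepsilon)/2$, while the last term of (5) tends to $1/2$ by Lemma A.1(b). Thus $\hat F(x)-F(x)>D_n(F_n)$ for large $n$. Both sides are continuous in the sample, and each $X_i$ lies in the support of $F$, so $p_n>0$. ∎

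### A.2. The area under a Poisson path

Let $N$ be a Poisson process of rate one and let $S(t)=N_t-t$. Let $\xi$ be $S$ or $-S$, and let $\sigma$ be its exit time from $(-a,b)$, where $a,b>0$. The jumps have size one, so optional stopping gives $P(\xi_\sigma\ge b)\ge a/(a+b+1)$ and $E\sigma\le(a+1)(b+1)$. Consequently,

$$P(\xi_\sigma\ge b,\ \sigma\le t)\ge\frac a{a+b+1}-\frac{(a+1)(b+1)}t. \tag{6}$$

Taking $a=\sqrt t$ and upper level $b+1$ gives

$$P\Bigl(\sup_{s\le t}\xi_s\le b\Bigr)\le\frac{3(b+2)}{\sqrt t},\qquad t\ge1. \tag{7}$$

Let $E_y$ refer to the process $Y_t=y-S(t)$. For $\theta>0$ define

$$k_t(y,y')=E_y\bigl[e^{-\theta\int_0^tY_s\,ds};\ Y\ge0\text{ on }[0,t],\ Y_t=y'\bigr],\qquad r_m(\theta)=k_m(1,1).$$

A *parking function* of length $m$ is a vector $\pi$ of $m$ positive integers whose $i$th smallest entry is at most $i$. There are $(m+1)^{m-1}$ of them. Put $A(\pi)=\binom{m+1}2-\sum\pi_i$ and $P_m(q)=\sum_\pi q^{A(\pi)}$. We use three published facts.

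1. By Mallows and Riordan (1968) and Kreweras (1980), as power series,
$$\sum_{m\ge1}(1-q)^{m-1}P_{m-1}(q)\frac{z^m}{m!}=-\log\mathcal E_q(z).$$
2. The function $\mathcal E_q$ is entire of order zero, and its zeros $z_1<z_2<\cdots$ are positive and simple (Morris, Feldstein and Bowen 1972; see Wang and Zhang 2018, Section 1). Thus $\mathcal E_q(z)=\prod_j(1-z/z_j)$.
3. For uniformly distributed $\pi$, the variable $m^{-3/2}A(\pi)$ converges in law to the Brownian excursion area $\mathcal B$ (Flajolet, Poblete and Viola 1998). If $a_j$ are the Airy zeros, then (Darling 1983; Janson 2007, Equation (80))
$$Ee^{-s\mathcal B}=\sqrt{2\pi}\,s\sum_j\exp(-2^{-1/3}|a_j|s^{2/3}),\qquad s>0.$$

**Lemma A.2** *For integers $m\ge0$,*

$$(1-e^{-\theta})e^{-m\Lambda(\theta)}\le r_m(\theta)\le e^{-m\Lambda(\theta)}. \tag{8}$$

*The function $\Lambda$ is increasing, concave and differentiable on $(0,\infty)$. As $\theta\to\infty$, $\Lambda(\theta)=\theta/2+\log\theta+1+o(1)$. As $\theta\to0$, $\Lambda(\theta)\sim\kappa\theta^{2/3}$, where $\kappa=2^{-1/3}|a_1|$.*

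*Proof* A path counted by $r_m$ has $m$ jumps. Write their times as $m-s_i$, with $s_1<\dots<s_m$. Nonnegativity means that $s_i\le i$ for all $i$, and $\int_0^mY=m/2+\sum(i-s_i)$.

Put $q=e^{-\theta}$. Integrate over unordered times, grouping them by the parking function $(\lceil s_i\rceil)_i$. Facts 1 and 2 give

$$r_m(\theta)=\Bigl(\frac{e^{-1-\theta/2}}\theta\Bigr)^m\frac{(1-q)^mP_m(q)}{m!},\qquad \frac{(1-q)^mP_m(q)}{m!}=\sum_jz_j^{-m-1}. \tag{9}$$

In particular, $\sum z_j^{-1}=1$ and $\sum z_j^{-2}=1-q$, so $1-q\le z_1^{-1}\le1$. This proves (8) and the expansion at infinity.

Each $r_m$ is decreasing and log-convex in $\theta$, so $\Lambda$ is increasing and concave by (8). It is differentiable by the implicit function theorem, since $z_1$ is simple.

For the limit at zero, put $s_m=\sum_j(e^{1+\theta/2}\theta z_j)^{-m}$. Suppose $\theta\to0$ and $m\theta^{2/3}\to\ell\in(0,\infty)$. By (9), Stirling's formula and Fact 3,

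$$s_m=(1+O(\theta))^m\,\frac{e^{-m}m^{m-1}}{\theta\,m!}\,\frac{P_{m-1}(q)}{P_{m-1}(1)}\longrightarrow\sum_je^{-2^{-1/3}|a_j|\ell}.$$

Also $s_{2m}/s_m\le e^{-m\Lambda(\theta)}\le s_m$. Take logarithms, divide by $\ell$, and let first $\theta\to0$ and then $\ell\to\infty$. This gives $\Lambda(\theta)/\theta^{2/3}\to\kappa$. ∎

The next lemma removes the conditions on the endpoints from the upper bound in (8).

**Lemma A.3** *For every $\theta_0$ there is $C$ such that, for $0<\theta\le\theta_0$ and $t,y\ge0$,*

$$E_y\bigl[e^{-\theta\int_0^tY};\ Y\ge0\text{ on }[0,t]\bigr]\le C(2+t+1/\theta)^Ce^{-t\Lambda(\theta)}.$$

*Proof* Write $\Lambda=\Lambda(\theta)$ and $B=2+\Lambda/\theta$. By Lemma A.2, $\theta B^3\le C$.

Let $1<u\le B$. By (6), the process started at $1$ reaches $u$ before entering $(-\infty,0]$, and within time $4B(B+1)$, with probability at least $1/\{2(B+1)\}$. There is no overshoot, the hitting time lies in $u-1+\mathbb Z$, and the exponential weight is at least $e^{-C\theta B^3}$. Hence $k_s(1,u)\ge cB^{-3}$ for some $s\ge0$. This is trivial for $u=1$.

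Similarly, for $0\le u'\le B$ there is $s'\ge0$ with $k_{s'}(u',1)\ge cB^{-3}$. If $u'>1$, first use (6) to leave $(1,u'+1)$ at the bottom. From a point of $[0,1]$, the process then drifts to $1$ without a jump with probability at least $e^{-1}$.

The Markov property and (8) give, for all $l\ge0$,

$$k_s(1,u)\,k_l(u,u')\,k_{s'}(u',1)\le e^{-l\Lambda}.$$

If $u<1$, a nonnegative path cannot jump before it reaches $1$, so $k_l(u,u')\le k_{l-1+u}(1,u')$ for $l\ge1$. Thus $k_l(u,u')\le CB^6e^{-l\Lambda}$ for all integers $l\ge0$ and all $u,u'\in[0,B]$.

It suffices to prove the lemma for integer $t$. Since $Y$ rises at unit speed, $Y_i>B$ implies $\theta\int_{i-1}^iY\ge\Lambda$. Decompose the path at the first and last integer times, if any, at which $Y\le B$. The expectation is then at most $e^{-t\Lambda}\{1+C(t+1)^2B^7\}$. ∎

### A.3. Small deviations in one window

For $0<\beta<\infty$ put $\Lambda_\beta(\vartheta)=\beta^2\Lambda(\vartheta/\beta^3)$, and put $\Lambda_\infty(\vartheta)=\kappa\vartheta^{2/3}$. By Lemma A.2, $\Lambda_\beta(\vartheta)$ is continuous in $\beta\in(0,\infty]$. For a weight $w\ge0$ define

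$$\Psi_w(\vartheta)=\int\Lambda_\beta(\vartheta w(u))\,du,\qquad H(\beta)=\sup_{\vartheta\ge0}\{\Psi_K(\vartheta)-\vartheta\}.$$

Then

$$H(\beta)=\beta^2J(\beta)\quad(\beta<\infty),\qquad H(\infty)=\frac{2|a_1|^3}{27}\Bigl(\int K^{2/3}\Bigr)^3. \tag{10}$$

We have $H>0$ because $\Psi_K(\vartheta)/\vartheta\to\infty$ as $\vartheta\to0$. Concavity gives $\Lambda(\theta)\ge\theta/2$. By Lemma A.2, $\int\Lambda(\theta K)-\theta/2$ therefore tends to infinity with $\theta$ and is $O(\log\theta)$. Hence $H(\beta)$ is finite exactly when $\beta>1/2$. Being convex, $J$ is continuous on $(1/2,\infty)$.

The factor $2|a_1|^3/27$ is the known small-area constant of the Brownian excursion (Janson 2007, Section 15). We need a weighted version that also covers the Poisson regime. Extend $S$ to $\mathbb R$ with stationary independent increments.

**Lemma A.4** *Let $I_n$ be compact intervals whose endpoints tend to $-1$ and $1$. Let $w_n\ge0$ vanish outside $I_n$, with $\|w_n-K\|_\infty\to0$. Suppose that $\beta_n\to\beta\in(0,\infty]$ and $R=T/\beta_n^2\to\infty$, where $T=T_n$. Put*

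$$Z=\int\Bigl\{\sup_{TI_n}S-S(Tu)\Bigr\}w_n(u)\,du,\qquad \Omega=\sup_{TI_n}S-\inf_{TI_n}S .$$

*Then $R^{-1}\log P(Z\le\beta_n)\to-H(\beta)$. The same limit holds for $P(Z\le\beta_n,\ \Omega\le\omega_n)$ whenever $\omega_n/\sqrt{T\beta_n}\to\infty$.*

*Proof* By passing to subsequences, it suffices to treat two cases.

*Case 1: $\log T=o(R)$.* All powers of $T$ and $\beta_n$ are then $e^{o(R)}$, and $R=O(T)$.

For the upper bound, fix $\vartheta,\varepsilon>0$ and a step function $w$ with $0\le w\le(K-\varepsilon)_+$. Then $w\le w_n$ for large $n$. Let $t_0$ be the left endpoint of $TI_n$, and round $\sup_{TI_n}S-S(t_0)$ up to a multiple $y$ of $1/T$. Outside an event of probability at most $e^{-T^2}$, only $O(T^3)$ values of $y$ occur.

On $\{Z\le\beta_n\}$, the process $y+S(t_0)-S(t)$ is nonnegative on $TI_n$, and its integral against $w(t/T)$ is at most $T\beta_n+1$. For each fixed $y$, apply the exponential Markov inequality with parameter $\vartheta/\beta_n^3$, and then Lemma A.3 on each step where $w>0$. Summing over $y$ gives

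$$\limsup R^{-1}\log P(Z\le\beta_n)\le\vartheta-\Psi_w(\vartheta).$$

Let $w\to K$ uniformly and optimise over $\vartheta$.

For the lower bound we may assume $\beta>1/2$. Fix a small $\varepsilon>0$ and a step function $w$ on $[-1-\varepsilon,1+\varepsilon]$ with $K+\varepsilon\le w\le K+2\varepsilon$. Round the breakpoints of $w(t/T)$, including its endpoints, to integers $t_0<\dots<t_k$, and call the result $\tilde w$. For large $n$ we have $\tilde w(t)\ge w_n(t/T)$ and $[t_0,t_k]\supset TI_n$.

Put $Y_t=1+S(t_0)-S(t)$ and

$$\mathcal P=\{Y\ge0\text{ on }[t_0,t_k],\ Y_{t_i}=1\text{ for all }i\},\qquad \zeta=\frac1{T\beta_n}\int\tilde w(t)Y_t\,dt .$$

On $\mathcal P\cap\{\zeta\le1\}$ we have $Z\le\beta_n$. Because $Y$ rises at unit speed, on this event we also have, for large $n$,

$$\Omega^2\le(\sup Y)^2\le1+2\int_{t_0}^{t_k} Y\le1+2T\beta_n/\varepsilon\le\omega_n^2 .$$

By (8), for every $\vartheta>0$,

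$$R^{-1}\log E[e^{-\vartheta R\zeta};\mathcal P]\to-\Psi_w(\vartheta). \tag{11}$$

We now use the standard exponential tilting argument. The function $\Psi_w$ is concave and differentiable, with $\Psi_w'(0+)=\infty$ and $\Psi_w'(\infty)=\int w/(2\beta)<1-\varepsilon$. Choose $\vartheta$ with $\Psi_w'(\vartheta)=1-\varepsilon$. Under the law with density proportional to $e^{-\vartheta R\zeta}1_{\mathcal P}$, Markov's inequality and (11) at nearby parameters show that $\zeta\to1-\varepsilon$ in probability. Hence

$$\liminf R^{-1}\log P(\mathcal P,\ 1-2\varepsilon\le\zeta\le1)\ge-\sup_{\vartheta\ge0}\{\Psi_w(\vartheta)-(1-2\varepsilon)\vartheta\}.$$

As $\varepsilon\to0$, the concave functions in braces converge locally uniformly to $\Psi_K(\vartheta)-\vartheta$, which tends to $-\infty$ as $\vartheta\to\infty$. Their suprema therefore tend to $H(\beta)$.

*Case 2: $\beta_n\ge R^2$.* Here $\beta=\infty$ and $\log T=O(\log\beta_n)$. By Komlós, Major and Tusnády (1976), the increments of $S$ on an interval of length $l\ge2$ can be coupled with Brownian motion so that the uniform error exceeds $C\log l+x$ with probability at most $Ce^{-cx}$.

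Let $Z^W$ be the functional $Z$ computed from Brownian motion with $T=1$. For fixed small $\varepsilon>0$, we can thus arrange that $|Z-\sqrt TZ^W|\le\varepsilon\beta_n$ outside an event of probability at most $Ce^{-cR^2}$. The same is true for the functional $Z'$ with parameters $T'=R^5$ and $\beta'=R^2$. Since $\beta_n/\sqrt T=\beta'/\sqrt{T'}$,

$$P\{Z'\le(1-2\varepsilon)\beta'\}-Ce^{-cR^2}\le P(Z\le\beta_n)\le P\{Z'\le(1+2\varepsilon)\beta'\}+Ce^{-cR^2}.$$

By Case 1, the two outer probabilities equal $\exp[-R\{H(\infty)+o(1)\}/(1\mp2\varepsilon)^2]$. Let $\varepsilon\to0$. Finally, the exponential maximal inequality gives $P(\Omega>\sqrt{T\beta_n})\le Ce^{-c\beta_n}$, which is negligible. ∎

### A.4. Proof of Theorem 2.3

From now on $P$ is the law of $S$ on $[0,n]$, and $P^\circ=P(\,\cdot\mid S(n)=0)$. Under $P^\circ$ we may identify $n(F_n-F)$ with $S(nF(\cdot))$. Then $M=\sup S$, $nD_n(F_n)=\max(M,-\inf S)$, and

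$$n\{\hat F(x)-F(x)\}-M=b_n(x)-E_V\{M-S(nF(x+hV))\}. \tag{12}$$

Put $\tau=nh^3$. By (10) and $4\rho'^2=f'^2/f$, the limits in (i) and (ii) amount to the following statement. If $\tau\to0$ and $nh^2\to\gamma\in(0,\infty]$, then

$$-\tau\log p_n\longrightarrow\Gamma:=\inf_{x:\,f'(x)\ne0}\frac{H(\gamma\mu_2|f'(x)|/2)}{\mu_2^2\,\rho'(x)^2}. \tag{13}$$

The finiteness criterion in (i) follows from Section A.3. For positivity, note that only points with $|f'(x)|>1/(\gamma\mu_2)$ contribute. At these points $f$ is bounded below, and the factor $J$ is at least $J(\gamma\mu_2\|f'\|_\infty/2)>0$.

*Step 1: upper bound on $p_n$.* Let $x_j=j\tau h$ for $j\in\mathbb Z$. Let $y_j$ maximise $|f'|$ on $[x_j-2h,x_j+2h]$, and put

$$\beta_j=\tfrac12nh^2\mu_2|f'(y_j)|,\qquad T_j=nhf(x_j),\qquad t_j=nF(x_j).$$

Let $A_j$ be the event that (12) is positive for some $x\in[x_j,x_{j+1}]$. On this cell $b_n\le\beta_j$. If $\beta_j\le\mu_2/4$, then $A_j$ is empty by (5) and Lemma A.1(a). Call the remaining, finitely many, indices *active*.

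For active $j$ we have $\rho(y_j)\ge h/(4\tau\|\rho'\|_\infty)$. Hence $f/f(x_j)=1+O(\tau)$ on $[x_j-2h,x_j+2h]$, and

$$R_j:=\frac{T_j}{\beta_j^2}=\frac{1+O(\tau)}{\tau\mu_2^2\rho'(y_j)^2},\qquad \sum_{j\text{ active}}\frac{T_j}n\le\frac2\tau . \tag{14}$$

All estimates in this step are uniform over active $j$.

For $x$ in the cell, the density of $\{nF(x+hV)-t_j\}/T_j$ is at least $w_n=(K-\varepsilon_n)_+$, where $\varepsilon_n\to0$ depends on neither $j$ nor $x$. Let $M_j$, $Z_j$ and $\Omega_j$ be the supremum of $S$ and the two functionals of Lemma A.4, with weight $w_n$, on

$$W_j=[t_j-T_j,t_j+T_j]\subset[0,n].$$

By (12), for large $n$,

$$A_j\subset\{Z_j\le\beta_j,\ M-M_j\le2\beta_j\}.$$

Let $\mathcal F_j$ be generated by the increments of $S$ on $W_j$. We claim the barrier estimate

$$P^\circ(M-M_j\le2\beta_j\mid\mathcal F_j)\le C(1+\beta_j+\Omega_j)^2/n. \tag{15}$$

Sharp estimates of this type are in Ford (2008), but a short argument suffices here. The claim is trivial if $\Omega_j>\sqrt n$. Otherwise, identify $0$ with $n$. The complement of $W_j$ is an arc of length $l\sim n$ carrying $k$ independent uniform points, where $|k-l|\le\sqrt n$. Relative to the Poisson law, the configuration on the first and last thirds of this arc has density at most

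$$\max_iP(N_{l/3}=i)\big/P(N_l=k)\le C .$$

On the event in (15), $S$ rises by at most $2\beta_j+\Omega_j$ as one moves away from either end of $W_j$. Applying (7) on each of the two thirds proves (15).

Since $T_j=o(n)$, the same likelihood-ratio bound gives $P^\circ\le CP$ on $\mathcal F_j$. Doob's inequality gives $E\Omega_j^{2p}\le C_pT_j^p$. For every $p>1$, Hölder's inequality and (15) now yield

$$P^\circ(A_j)\le C_p\,\frac{T_j}n\,P(Z_j\le\beta_j)^{1-1/p}. \tag{16}$$

Let $j=j_n$ maximise the last probability over active indices. Pass to a subsequence along which $\beta_j\to\beta\in(0,\infty]$ and $y_j\to y\in[-\infty,\infty]$. By Lemma A.4 and (14),

$$-\tau\log P(Z_j\le\beta_j)\to\frac{H(\beta)}{\mu_2^2\rho'(y)^2},$$

where $\rho'(\pm\infty)=0$. This limit is infinite if $\rho'(y)=0$. Otherwise $y$ is finite and $\rho(y)>0$, so $f'(y)\ne0$ and $\beta=\gamma\mu_2|f'(y)|/2$. In both cases the limit is at least $\Gamma$.

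Sum (16) using (14), add the reflected bound, and let $p\to\infty$. This proves $\liminf(-\tau\log p_n)\ge\Gamma$.

*Step 2: extending a path from a window.* Fix $\delta_0,a_0>0$, and let $T=o(n)$ and $a_0\le a\le\eta\sqrt T$, where $\eta=\eta(a_0)$ is small. Let

$$W=[t_-,t_+]\subset[\delta_0n,(1-\delta_0)n].$$

Let $G$ be an event determined by the increments of $S$ on $W$, on which their oscillation is at most $\sqrt n/4$. Let $G^*$ be the intersection of $G$ with the three events

$$M\le\sup_WS+a,\qquad M\ge-\inf S,\qquad S(t)<\sup_WS\ \text{ whenever }\operatorname{dist}(t,W)>T. \tag{17}$$

We claim that, for large $n$,

$$P^\circ(G^*)\ge c\,\frac{a^2}n\,P(G),\qquad c=c(\delta_0,a_0). \tag{18}$$

First let $\xi=\pm S$ and $\delta_0n/2\le m\le n$. We show that the event

$$\xi>-a\text{ on }[0,T],\qquad \xi>0\text{ on }[T,m],\qquad \sup_{[0,m]}\xi\le4\sqrt n,\qquad |\xi_m-3\sqrt n|\le\tfrac14\sqrt n \tag{19}$$

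has probability at least $ca/\sqrt n$. By (6), $\xi$ leaves $(-a,a)$ at the top before time $T$ with probability at least $c$. For small fixed $\eta'>0$, again by (6), it then reaches $\eta'\sqrt n$ before entering $(-\infty,0]$, and within time $\delta_0n/8$, with probability at least $a/\sqrt n$. The remaining time lies in $[\delta_0n/4,n]$. By Donsker's theorem, the remaining requirements have conditional probability at least $c$.

Under $P$, the processes

$$\xi^-_s=S(t_-)-S(t_--s),\qquad \xi^+_s=S(t_+)-S(t_++s)$$

are of these two types, apart from the convention at jump times. They are independent of each other and of $G$. Fix a small $\lambda\le\delta_0/2$. Impose $G$, impose (19) on $\xi^-$ with $m=t_-$, and impose (19) on $\xi^+$ with $m=n-t_+-\lambda n$. Then $|S(t_\pm)-3\sqrt n|\le\sqrt n/2$.

The condition $S(n)=0$ now prescribes a number of points in $(n-\lambda n,n]$ that is within $\sqrt n$ of $\lambda n$. It has conditional probability at least $c/\sqrt n$. Given this number, the DKW inequality shows that the path on this last interval stays within $\sqrt n/2$ of its chord with probability at least $1/2$, provided $\lambda$ is small.

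In that case $2\sqrt n\le\xi^+\le4\sqrt n$ on the last interval. Hence $M\ge\frac52\sqrt n$ and $\inf S\ge-\frac32\sqrt n$, and all three events in (17) hold. Dividing by $P(S(n)=0)\le C/\sqrt n$ proves (18).

*Step 3: lower bound on $p_n$.* Fix $y$ with $f'(y)\ne0$ and $\beta:=\gamma\mu_2|f'(y)|/2>1/2$. If there is no such point, then $\Gamma=\infty$ and Step 1 proves (13). By reflection we may assume $f'(y)>0$. Then $f(y)>0$ and $0<F(y)<1$. Put

$$T=nhf(y),\qquad \beta_n=\tfrac12nh^2\mu_2f'(y),$$

and, for integers $0\le j\le nh^2$, redefine

$$x_j=y+6jh,\qquad W_j=[nF(x_j-h),\,nF(x_j+h)],\qquad Z_j=E_V\Bigl\{\sup_{W_j}S-S(nF(x_j+hV))\Bigr\}.$$

Uniformly in $j$, we have $x_j\to y$ and $b_n(x_j)\sim\beta_n$, and the density of $g_{x_j}(V)/T$ tends uniformly to $K$. The gaps between the windows exceed $T$.

Let $\Omega_j$ be the oscillation of $S$ on $W_j$, and fix a small $\varepsilon>0$. Apply Step 2 with

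$$a=\varepsilon\beta_n,\qquad G_j=\{Z_j\le(1-2\varepsilon)\beta_n,\ \Omega_j\le\sqrt n/4\}.$$

On $G_j^*$ we have $nD_n(F_n)=M$, and the right side of (12) at $x_j$ is at least $b_n(x_j)-a-Z_j>0$. Thus (1) fails. The events $G_j^*$ are disjoint, since on $G_j^*$ the maximum over $W_j$ strictly exceeds that over every other window. By (18),

$$p_n\ge c\,nh^2\,\frac{\beta_n^2}n\,\min_jP(G_j)\ge c\,\tau^2\min_jP(G_j).$$

Since $T\beta_n=O(n\tau)=o(n)$, Lemma A.4 applies along the minimising indices. It gives

$$\limsup(-\tau\log p_n)\le\frac{H((1-2\varepsilon)\beta)}{(1-2\varepsilon)^2\mu_2^2\rho'(y)^2}.$$

Let $\varepsilon\to0$ and take the infimum over $y$. This proves (13), and hence parts (i) and (ii).

*Step 4: part (iii).* Choose $y$ with $f'(y)>0$. Choose $\ell>0$ so that $f'\ge f'(y)/2$ and $|f/f(y)-1|\le1/4$ on a neighbourhood of $[y,y+\ell]$. Use $T$ and the windows of Step 3, now for all $0\le j\le\ell/(6h)$. We have $T\to\infty$ and $T=o(n)$.

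Since $nh^2=\sqrt{\tau nh}$ and $\tau$ is bounded below, a small fixed $\varepsilon>0$ gives $b_n(x_j)\ge3a$, where $a=\varepsilon\sqrt T$. Take $G_j=\{\Omega_j\le a\}$. On this event $Z_j\le a$, and $P(G_j)\ge c$ by Donsker's theorem. As before, the events $G_j^*$ are disjoint and each violates (1). Hence, by (18),

$$p_n\ge\frac ch\cdot\frac Tn\ge c$$

for all large $n$. ∎
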